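\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,mathrsfs,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathds{1}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Identification of Binary Regime Models]{Identification of Binary Regime Models with Jumps from Returns at a Single Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Das, Goswami and Rajani fit a jump diffusion with a hidden two-state semi-Markov regime to equispaced returns. The regime can switch many times between two observations, and a jump can imitate a short spell of high volatility. It is therefore unclear whether such data determine the model. We prove that they do. For every time step, however large, the law of the returns determines both transition rate functions, both drifts, both volatilities and the jump measure. No parametric form or smoothness is assumed, and the holding times need no moment beyond the first. We also obtain a consistent estimator of the holding time laws which requires no jump detection. In contrast, observing the regime itself on the same grid does not even reveal whether it is Markov. If the holding times are allowed to lie on a lattice, switching can be exactly confounded with jumps.
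\end{abstract}
\maketitle

\noindent{\bf Key words:} Semi-Markov regime switching, Identifiability, Aliasing, Occupation times\\
{\bf AMSC:} 62M09, 60K15, 62G05, 91G70

\section{Introduction}
Two standard ways of improving on geometric Brownian motion as a price model are to add jumps, as in Merton \cite{Mer}, and to let the coefficients depend on a hidden regime, as in Hamilton \cite{Ham}. A Markov regime has exponential holding times. A semi-Markov regime has transition rates that depend on the time spent in the current state, and these rate functions enter the prices of options \cite{GG}. One would thus like to learn them from historical returns.

Das, Goswami and Rajani \cite{DGR}, continuing \cite{DG}, study this problem for two regimes in the presence of compound Poisson jumps. They remove the jumps with a threshold. Then they compare the squeeze and expansion durations of the empirical volatility with those of simulated models. Their parameter set contains two arbitrary rate functions, but the fitting uses gamma holding times and a discretization which allows at most one switch per time step. Several of the fitted Markov models have a mean holding time of only five steps in one regime. In continuous time, about $18\%$ of the visits to such a regime are shorter than a single step.

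This raises a question that precedes any method of inference. Do the returns at one fixed time step determine the continuous-time model? There are two obstacles. First, a return depends on the regime only through the total time spent in each state during the step, and that total can be split into visits in many ways. Second, no threshold separates jumps from diffusion when the step is fixed, so a change in the switching mechanism might be offset by a change in the jump law. The phenomenon of distinct continuous-time models having the same discrete-time law is called aliasing. It is well known for linear systems \cite{HS,Phi} and for Markov chains \cite{BS}.

The related results that we know of avoid these obstacles. Iacus and Yoshida \cite{IY} and Pozdnyakov et al.\ \cite{Poz} estimate the parameters of discretely observed motions driven by a Markov chain. Duval \cite{Duv} estimates the jump density of a renewal reward process, and Cheng \cite{Che} treats parametric regime switching jump diffusions. Both let the time step tend to zero. The law of the occupation time of an alternating renewal process has been computed from the holding time laws since Tak\'acs \cite{Tak}; see also \cite{Aki,GL}. Those formulas describe the occupation time at all real times, whereas we have to invert them from integer times alone.

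For the second obstacle, the closest work is that of Gassiat, Le Corff and Leh\'ericy \cite{GLL}, which builds on \cite{GR}. They show that a signal with dependent components can be separated from an unknown noise with independent components. We borrow their device of cancelling the noise by cross-multiplying characteristic functions. Their theorem does not apply here. It requires signal tails lighter than Gaussian, and it assumes that no section of the complex characteristic function of the signal vanishes identically. We replace the latter assumption by an argument based on the renewal structure.

In this paper we show that the whole binary semi-Markov class of \cite{DGR}, with distinct regimes and finite mean holding times, is identified at every time step (Theorem \ref{main}). In particular the returns determine the rate functions at ages smaller than the step. To our knowledge this is new even in the absence of jumps. The proof has two parts. We first recover the holding time laws from the occupation times of the sampling intervals, by one explicit formula when some exponential moment exists and by another when none does. We then show that the unknown jumps can alter the transforms of these occupation times only by a rational factor, and that this factor equals one.

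The paper is arranged as follows. Section \ref{model} describes the model. Section \ref{occ} treats the occupation times, and Section \ref{jumps} treats the jumps and proves the main theorem. A consistent estimator is given in Section \ref{est}. Section \ref{alias} contains examples of aliasing in neighbouring problems, and Section \ref{concl} concludes.

\section{Model hypothesis}\label{model}
\noindent The time step $\Delta>0$ is known and fixed. We take it as the unit of time, so that $\Delta=1$.

\subsection{The regime}
Let $F_1,F_2$ be probability laws on $(0,\infty)$ with finite means $m_1,m_2$. Put $m:=m_1+m_2$ and $\bar F_i(y):=F_i((y,\infty))$. The regime $X=\{X_t\}_{t\in\RR}$ is the stationary semi-Markov process which alternates between the states $1$ and $2$, with holding time law $F_i$ in state $i$. We use its following standard properties.
\begin{itemize}
\item[(S1)] The ends of the sojourns in state $i$ form a stationary point process of intensity $1/m$. Under its Palm law, all holding times before and after the origin are independent, with law $F_1$ or $F_2$ according to the state. Almost surely no switch occurs at an integer time.
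\item[(S2)] The probability that $X_0=i$ and the next switch occurs in $dy$ is $\bar F_i(y)\,dy/m$. If $F_i$ has a density $f_i$, the sojourn containing $0$ is in state $i$ and equals $[-x,y)$ with density $f_i(x+y)/m$. Given that sojourn, the earlier and later holding times are independent and have their original laws.
\end{itemize}
In particular,
\begin{equation}\label{stay}
P(X=i\text{ on }[0,t])=\frac1m\int (y-t)^+F_i(dy).
\end{equation}
The occupation times of state $1$ are denoted by
\[
A_t:=\int_0^t\one_{\{X_s=1\}}\,ds,\qquad a_k:=\int_{k-1}^k\one_{\{X_s=1\}}\,ds\quad(k\in\mathbb Z).
\]

\subsection{The price}
As in \cite{DGR}, the price satisfies $S_0>0$ and
\begin{equation}\label{sde}
dS_t=S_{t-}\big(\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+dM_t\big).
\end{equation}
Here $\mu(i)\in\RR$, $\sigma(i)\ge0$, $W$ is a Brownian motion, and $M$ is a compound Poisson process. Its jump measure $\nu$ (the intensity times the jump size law) is a finite measure on $(-1,\infty)\setminus\{0\}$, possibly zero. The processes $X,W,M$ are independent. We observe the log returns $r_k:=\ln(S_k/S_{k-1})$, $k\ge1$, or equivalently the simple returns. The assumptions for the main theorem are
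\begin{itemize}
\item[(A1)] $(\mu(1),\sigma(1))\ne(\mu(2),\sigma(2))$,
\item[(A2)] for $i=1,2$, $F_i$ has a density $f_i$ and $\bar F_i(2)>0$.
\end{itemize}
Without (A1) the returns do not depend on $X$. In \cite{DGR} the regime is specified by rate functions $\la_i$ on $[0,\infty)$, through $\bar F_i(y)=\exp(-\int_0^y\la_i)$. For locally integrable rates, (A2) thus holds whatever the time step is.

Throughout, a tilde marks the objects belonging to a second model.

\section{Inference from occupation times}\label{occ}
\noindent In this section we show that the law of $\{a_k\}$ determines $F_1$ and $F_2$. We do not use (A2). We assume only that $F_1*F_2$ is nonarithmetic, that is, not concentrated on the multiples of a positive number. Set
\[
\hat F_i(u):=\int e^{-uy}F_i(dy),\qquad \rho_i:=\sup\{\rho\ge0\mid \hat F_i(-\rho)<\infty\}\in[0,\infty],\qquad c_i:=\frac{m\hat F_i}{1-\hat F_i}.
\]
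For $s>0$, the series $\sum_n e^{sn}\int(y-n)^+F_i(dy)$ converges if and only if $\hat F_i(-s)<\infty$. Hence \eqref{stay} gives
\begin{equation}\label{rho}
\limsup_{n\to\infty}\frac1n\ln P(A_n=n)=-\rho_1,\qquad \limsup_{n\to\infty}\frac1n\ln P(A_n=0)=-\rho_2.
\end{equation}

\subsection{Exponential moments}
For real $\theta$ define
\[
\psi(\theta):=\limsup_{n\to\infty}\frac1n\ln Ee^{\theta A_n}.
\]
We describe $\psi$ by exponential tilting of a cycle, a standard method for regenerative processes (see \cite{NN}).

Let $w_i:=\lim_{u\downarrow-\rho_i}\ln\hat F_i(u)\in[0,\infty]$. Then $w_i=0$ exactly when $\rho_i=0$, and $w_i=\infty$ if $\rho_i=\infty$. For each $w\in(-w_2,w_1)$ there are unique $u_i>-\rho_i$ with $\hat F_1(u_1)=e^{w}$ and $\hat F_2(u_2)=e^{-w}$. Put $\tau_i:=-\hat F_i'(u_i)/\hat F_i(u_i)>0$ and $\tau:=\tau_1+\tau_2$. The function $\theta=u_2-u_1$ of $w$ is analytic, with derivative $1/\tau_1+1/\tau_2$. Let $I=(\theta_-,\theta_+)$ be its range. If $\rho_1=\rho_2=0$, then $I$ is empty and we set $\theta_\pm:=0$.

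From now on we regard $u_1,u_2$ as real analytic functions of $\theta\in I$. They satisfy
\begin{equation}\label{curve}
u_2-u_1=\theta,\qquad \hat F_1(u_1)\hat F_2(u_2)=1,\qquad u_1'=-\tau_2/\tau<0,\qquad u_2'=\tau_1/\tau>0.
\end{equation}
The construction also gives the following facts, together with their mirror images for $\theta_+$.
\begin{itemize}
\item[(E)] We have $\theta_-\le0$, with equality if and only if $\rho_2=0$. If $I\neq\varnothing$, then $u_2\to-\rho_2$ as $\theta\downarrow\theta_-$. If $\theta_-=-\infty$, then $w_2=\infty$, and so $u_1\to\infty$ as $\theta\to-\infty$.
\end{itemize}
Let $E_i$ denote expectation when a new sojourn in state $i$ begins at time $0$.

\begin{Lemma}\label{light}
Let $\theta\in I$ and $Z_t:=e^{\theta A_t-u_2t}$. The limits
\[
h_i(\theta):=\lim_{t\to\infty}E_iZ_t,\qquad C(\theta):=\lim_{t\to\infty}EZ_t
\]
exist in $(0,\infty)$. Moreover $\psi=u_2$ and $h_2=\hat F_2(u_2)h_1$. For $\theta\neq0$,
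\begin{equation}\label{inv}
c_1'(\psi-\theta)=-\frac{\theta^2\psi'}{(\psi-\theta)^2\psi^2\,C},\qquad
c_2'(\psi)=-\frac{\theta^2(1-\psi')}{(\psi-\theta)^2\psi^2\,C},\qquad
c_1(\psi-\theta)+c_2(\psi)=-m.
\end{equation}
\end{Lemma}
\begin{proof}
If $\theta=0$, then $Z_t=1$. Otherwise $u_1u_2\ne0$. Put $s_i:=\hat F_i(u_i)$ and $d:=1/u_1-1/u_2=\theta/(u_1u_2)$. Note that $s_1s_2=1$ and $Z_t=\exp(-\int_0^tu_{X_s}ds)$.

By conditioning on the first cycle, $h(t):=E_1Z_t$ solves $h=z+H*h$, where
\[
H:=(e^{-u_1y}F_1(dy))*(e^{-u_2y}F_2(dy)),\qquad
z(t):=e^{-u_1t}\bar F_1(t)+\int_{(0,t]}e^{-u_1y-u_2(t-y)}\bar F_2(t-y)\,F_1(dy).
\]
The measure $H$ is a nonarithmetic probability law with mean $\tau$. The function $z$ is continuous off a countable set, and it decays exponentially because $u_i>-\rho_i$. So it is directly Riemann integrable. Under these conditions the key renewal theorem \cite[Chapter V]{Asm} states that $h(t)\to\tau^{-1}\int_0^\infty z$. Thus
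\[
h_1=\frac1\tau\Big(\frac{1-s_1}{u_1}+s_1\frac{1-s_2}{u_2}\Big)=\frac{(1-s_1)d}{\tau}>0,
\qquad\text{and similarly}\qquad h_2=\frac{(s_2-1)d}{\tau}=s_2h_1.
\]
If the process starts in state $i$ and first switches at time $y$, the conditional mean of $Z_t$ is
\begin{equation}\label{cond}
e^{-u_iy}E_{3-i}Z_{t-y}\ \text{ if }y\le t,\qquad e^{-u_it}\ \text{ if }y>t.
\end{equation}
This is at most a constant times $\max(1,e^{-u_iy})$, and it tends to $e^{-u_iy}h_{3-i}$. By (S2) and dominated convergence,
\[
C=\frac1m\Big(\frac{1-s_1}{u_1}h_2+\frac{1-s_2}{u_2}h_1\Big)=\frac{(1-s_1)(s_2-1)d^2}{m\tau}=\frac{(1-s_i)^2d^2}{m\tau s_i}>0\qquad(i=1,2).
\]
Therefore $\psi=u_2$. Finally $c_i'(u_i)=-m\tau_is_i/(1-s_i)^2=-\tau_id^2/(\tau C)$, which with \eqref{curve} gives the first two formulas of \eqref{inv}. The third follows from $s_1s_2=1$.
\end{proof}

\begin{Lemma}\label{flat}
We have $\psi(\theta)=-\rho_2$ for real $\theta\le\theta_-$, and $\psi(\theta)=\theta-\rho_1$ for real $\theta\ge\theta_+$. The points at which $\psi$ is not analytic are exactly those of $\theta_-,\theta_+$ that are finite.
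\end{Lemma}
\begin{proof}
By \eqref{rho}, $\psi\ge-\rho_2$. Suppose that $\theta_-$ is finite. Since $\psi$ is nondecreasing, $\psi(\theta_-)\le-\rho_2$; this follows from (E) if $I\ne\varnothing$, and from $\psi(0)=0$ otherwise. This proves the first formula, and the second follows by exchanging the states. If $I$ is empty, then $\psi(\theta)=\theta^+$. Otherwise $\psi$ is analytic on $I$ with $0<\psi'<1$, while its slope is $0$ or $1$ outside the closure of $I$. The last assertion follows in both cases.
\end{proof}

\subsection{Long sojourns}
Formula \eqref{inv} is void when $\rho_1=\rho_2=0$. In that case we use long sojourns as markers. Whether a sojourn covers $n$ sampling intervals depends on its position relative to the grid, but for a heavy tail this dependence disappears along a subsequence of $n$. Put $U_i(x):=\sum_{j\ge1}F_i^{*j}((0,x])$, and for $n\ge1$ let
\begin{align*}
B_n&:=\{a_{1-n}=\dots=a_0=0,\ a_1>0\},\qquad \pi_n:=P(B_n),\\
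Q_n(x)&:=\sum_{k\ge1}P\big(B_n,\ a_k>0,\ a_{k+1}=\dots=a_{k+n}=0,\ A_k\le x\big).
\end{align*}

\begin{Lemma}\label{heavy}
If $\rho_2=0$, then $mU_1(x)=\sup_{n\ge2}Q_n(x)/\pi_{n-1}^2$ for every $x>0$.
\end{Lemma}
\begin{proof}
The event $B_n$ says that a sojourn in state $2$ ends in $(0,1)$ and covers $[-n,0]$. For a sojourn ending in $(0,1)$, a length greater than $n$ is necessary for this, and a length greater than $n+1$ is sufficient. Hence by (S1),
\begin{equation}\label{pin}
\bar F_2(n+1)\le m\pi_n\le\bar F_2(n).
\end{equation}
The $k$th term of $Q_n(x)$ requires in addition that a later sojourn in state $2$ begins in $(k-1,k)$ and covers $[k,k+n]$. The same two bounds on its length apply. Furthermore, $A_k$ is then the sum of the holding times in state $1$ that lie between the two sojourns. Summing over their number $j\geq1$ instead of over $k$, we get from (S1)
\[
\bar F_2(n+1)^2\,U_1(x)\le mQ_n(x)\le\bar F_2(n)^2\,U_1(x).
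\]
Together with \eqref{pin} this gives
\[
\pi_{n+1}^2\,mU_1(x)\le Q_n(x)\le\pi_{n-1}^2\,mU_1(x).
\]
The sequence $\pi_n$ is positive and nonincreasing. If $\limsup\pi_{n+1}/\pi_{n-1}$ were less than $1$, then $\pi_n$, and so $\bar F_2$, would decay exponentially. As $\rho_2=0$, this upper limit is $1$, and the lemma follows.
\end{proof}

\begin{Theorem}\label{occthm}
Let $F_1*F_2$ and $\tilde F_1*\tilde F_2$ be nonarithmetic with finite means. If $\{a_k\}$ and $\{\tilde a_k\}$ have the same law, then $F_1=\tilde F_1$ and $F_2=\tilde F_2$.
\end{Theorem}
\begin{proof}
The two models have the same $\psi$, and by \eqref{rho} the same $\rho_1,\rho_2$.

Suppose that $\rho_1+\rho_2>0$. They then have the same nonempty interval $I=\{\theta\mid\psi(\theta)>\max(-\rho_2,\theta-\rho_1)\}$. They also have the same $C$, since the limit defining $C$ can be taken along the integers. By \eqref{inv}, $c_i'=\tilde c_i'$ on a subinterval of $(-\rho_i,\infty)$. Both $c_i$ and $\tilde c_i$ are meromorphic on $\{\operatorname{Re}u>-\rho_i\}$ and tend to $0$ as $u\to+\infty$. Hence $c_i=\tilde c_i$. The last formula of \eqref{inv} gives $m=\tilde m$, and $\hat F_i=c_i/(m+c_i)$ is the same for both models.

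Suppose now that $\rho_1=\rho_2=0$. By Lemma \ref{heavy} and its mirror image, $mU_i=\tilde m\tilde U_i$. Taking Laplace transforms, $c_i=\tilde c_i$ for $i=1,2$. It remains to prove that $m=\tilde m$. If not, we may assume that $p:=m/\tilde m<1$. Then $\tilde F_2$ has the transform $p\hat F_2/(1-(1-p)\hat F_2)$. So it is the law of $T_1+\dots+T_G$, where the $T_j$ have law $F_2$, $G$ is geometric on $\{1,2,\dots\}$ with mean $1/p$, and all are independent. We have
\[
(T_1+\dots+T_G-1)^+\ge\sum_{j\le G}(T_j-1)^+,
\]
with strict inequality on the event $\{G=2,\ T_1>1\}$, which has positive probability. By \eqref{stay},
\[
P(\tilde a_1=0)>\frac{E(T_1-1)^+}{\tilde mp}=P(a_1=0),
\]
a contradiction.
\end{proof}

\section{Separation of jumps}\label{jumps}
\noindent In this section both models satisfy (A1) and (A2).

\subsection{An identity free of jumps}
Put $b_i:=\mu(i)-\sigma(i)^2/2$ and
\begin{align*}
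q(\xi)&:=\ii(b_1-b_2)\xi-\tfrac12\big(\sigma(1)^2-\sigma(2)^2\big)\xi^2,\\
\eta(\xi)&:=\ii b_2\xi-\tfrac12\sigma(2)^2\xi^2+\int\big((1+x)^{\ii\xi}-1\big)\nu(dx).
\end{align*}
By (A1) the polynomial $q$ is not constant. Define the entire functions
\[
\Phi_n(\theta_1,\dots,\theta_n):=Ee^{\theta_1a_1+\dots+\theta_na_n},\qquad \phi:=\Phi_1.
\]
Conditioning on $X$ gives, for $\boldsymbol\xi=(\xi_1,\dots,\xi_n)\in\RR^n$ and $q(\boldsymbol\xi):=(q(\xi_1),\dots,q(\xi_n))$,
\begin{equation}\label{cf}
\varphi(\boldsymbol\xi):=Ee^{\ii(\xi_1r_1+\dots+\xi_nr_n)}=\Phi_n(q(\boldsymbol\xi))\prod_{k=1}^ne^{\eta(\xi_k)}.
\end{equation}
Suppose that the two models have the same law of returns. Following \cite{GLL}, we write $\varphi(\boldsymbol\xi)\prod\tilde\varphi(\xi_k)=\tilde\varphi(\boldsymbol\xi)\prod\varphi(\xi_k)$ and cancel the exponentials. This yields
\begin{equation}\label{free}
\Phi_n(q(\boldsymbol\xi))\prod_{k=1}^n\tilde\phi(\tilde q(\xi_k))=\tilde\Phi_n(\tilde q(\boldsymbol\xi))\prod_{k=1}^n\phi(q(\xi_k))\qquad\text{for all }n\ge1,\ \boldsymbol\xi\in\RR^n.
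\end{equation}
Both sides are entire, so \eqref{free} extends to $\CC^n$. Exchanging the labels of the two states replaces $(q,F_1,F_2)$ by $(-q,F_2,F_1)$ and $a_k$ by $1-a_k$. Doing so in either model preserves \eqref{free}.

\subsection{Reduction to a rational factor}
\begin{Lemma}\label{RL}
For every bounded complex random variable $Y$, as $|\theta|\to\infty$ in $\CC$,
\[
E[Ye^{\theta a_1}]=E[Y;a_1=0]+E[Y;a_1=1]\,e^\theta+o(1+|e^\theta|).
\]
\end{Lemma}
\begin{proof}
Fix $X_0$ and the number $j\ge1$ of switches in $(0,1)$. The time spent during $[0,1]$ in the state other than $X_1$ is then the sum of a fixed nonempty subfamily of the first $j$ waiting times between switches, counted from time $0$. Given $X_0$, these waiting times are independent and have densities. Hence the law of $a_1$ is absolutely continuous on $(0,1)$. The remainder is thus $\int_0^1e^{\theta x}g(x)dx$ for some $g\in L^1$, and its modulus is at most $\|g\|_1(1+|e^\theta|)$. For $g\in C^1[0,1]$, integration by parts gains a factor $1/|\theta|$. Such functions are dense in $L^1$, which proves the claim.
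\end{proof}

\begin{Lemma}\label{rational}
Assume \eqref{free}. After exchanging the labels in the second model if necessary, $\tilde q=q$. The function $R:=\tilde\phi/\phi$ is then rational and positive on $\RR$, with $R(0)=1$ and $R(\infty)\in(0,\infty)$. For all $n$ and all real $\theta_1,\dots,\theta_n$,
\begin{equation}\label{factor}
\tilde\Phi_n(\theta_1,\dots,\theta_n)=\Phi_n(\theta_1,\dots,\theta_n)\prod_{k=1}^nR(\theta_k).
\end{equation}
\end{Lemma}
\begin{proof}
For $j=0,1$, put $p_j:=P(a_1=j)$ and $\alpha_j(\zeta):=E[e^{\zeta a_2};a_1=j]$. There is no switch at time $1$, so $P(a_1=0,a_2=1)=0$. Therefore, as $\zeta\to+\infty$,
\[
e^{-\zeta}\big(p_0\alpha_1(\zeta)-p_1\alpha_0(\zeta)\big)\to p_0\,P(a_1=a_2=1),
\]
which is positive by (A2) and \eqref{stay}. So the entire function $(p_0\alpha_1-p_1\alpha_0)\phi$ has isolated zeros. Choose $\xi_0$ such that it does not vanish at $\zeta:=q(\xi_0)$, and its analogue for the second model does not vanish at $\tilde\zeta:=\tilde q(\xi_0)$. By Lemma \ref{RL},
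\begin{equation}\label{V}
V(\theta):=\begin{pmatrix}\phi(\theta)\\ \Phi_2(\theta,\zeta)/\phi(\zeta)\end{pmatrix}=B\begin{pmatrix}1\\ e^\theta\end{pmatrix}+o(1+|e^\theta|),\qquad
B:=\begin{pmatrix}p_0&p_1\\ \alpha_0(\zeta)/\phi(\zeta)&\alpha_1(\zeta)/\phi(\zeta)\end{pmatrix},
\end{equation}
and $B$ is invertible. The same holds for $\tilde V$ and $\tilde B$.

By \eqref{free} with $n=2$, the vectors $V(q(\xi))$ and $\tilde V(\tilde q(\xi))$ are parallel for all $\xi\in\CC$. They are nonzero for large $|\xi|$. Let $\mathcal M$ be the M\"obius map induced by $\tilde B^{-1}B$ on the slopes of vectors. Then \eqref{V} shows that the distance on the Riemann sphere between
\[
e^{\tilde q(\xi)}\quad\text{and}\quad\mathcal M\big(e^{q(\xi)}\big)
\]
tends to $0$ as $|\xi|\to\infty$. Along all but finitely many rays from the origin, each of $e^{q}$ and $e^{\tilde q}$ tends to $0$ or $\infty$, and both limits occur for $e^q$. Hence $\mathcal M$ permutes $\{0,\infty\}$. In other words, $\mathcal M(w)=\kappa w^{\pm1}$ with $\kappa\ne0$.

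Now take a continuous path to infinity on which $\operatorname{Re}q=0$, for instance a lift under $q$ of a ray $\ii[T,\infty)$ free of critical values. Along it, $e^{\tilde q\mp q}\to\kappa$. By continuity the polynomial $\tilde q\mp q$ converges along the path to one logarithm of $\kappa$. So it is constant, and it vanishes at $0$. Thus $\tilde q=\pm q$, and we choose the labels so that $\tilde q=q$.

Since $q$ maps $\CC$ onto $\CC$, \eqref{free} becomes \eqref{factor}, as an identity of meromorphic functions. Constructing $V,\tilde V$ with the present labels, we get $\tilde V=RV$. By \eqref{V}, the norms of both vectors are comparable to $1+|e^\theta|$ for large $|\theta|$. So the meromorphic function $R$ is bounded away from $0$ and $\infty$ near infinity. It is therefore rational, with a finite nonzero value at infinity. Positivity on $\RR$ and $R(0)=1$ are clear from its definition.
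\end{proof}

\subsection{The factor is constant}
Identity \eqref{factor} says that the two occupation sequences differ, formally, by independent noise. To exclude this we need an elementary lemma on cross-ratios. We write $v\sim v^*$ if the function $v^*$ is a M\"obius transform of $v$.

\begin{Lemma}\label{cross}
Let $v_1,\dots,v_4$ be injective real analytic functions on $\RR$, and let $\gamma$ be a positive function. Suppose that for all $s,t$,
\[
(v_1(s)-v_1(t))(v_2(s)-v_2(t))=\gamma(s)\gamma(t)(v_3(s)-v_3(t))(v_4(s)-v_4(t)).
\]
Then either $v_1\sim v_3$ and $v_2\sim v_4$, or $v_1\sim v_4$ and $v_2\sim v_3$.
\end{Lemma}
\begin{proof}
For $t_1<t_2<t_3<t_4$ put $v_l^{jk}:=v_l(t_j)-v_l(t_k)$ and
\[
\chi_l:=\frac{v_l^{12}v_l^{34}}{v_l^{13}v_l^{24}},\qquad\text{so that}\qquad 1-\chi_l=\frac{v_l^{14}v_l^{23}}{v_l^{13}v_l^{24}}.
\]
The factors $\gamma(t_j)$ cancel in both quotients. Hence $\chi_1\chi_2=\chi_3\chi_4$ and $(1-\chi_1)(1-\chi_2)=(1-\chi_3)(1-\chi_4)$. It follows that $\chi_1+\chi_2=\chi_3+\chi_4$ and $(\chi_1-\chi_3)(\chi_1-\chi_4)=0$. The $\chi_l$ are analytic on a connected open set. So either $(\chi_1,\chi_2)\equiv(\chi_3,\chi_4)$ or $(\chi_1,\chi_2)\equiv(\chi_4,\chi_3)$. With $t_1,t_2,t_3$ fixed, an equality of cross-ratios is a M\"obius relation between the two functions on $(t_3,\infty)$. After clearing denominators, it extends to $\RR$ by analyticity.
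\end{proof}

\begin{Lemma}\label{one}
In Lemma \ref{rational}, $R\equiv1$.
\end{Lemma}
\begin{proof}
Suppose that $R$ is not constant. This hypothesis is preserved if we exchange the two models, which replaces $R$ by $1/R$. It is also preserved if we exchange the labels in both models, which replaces $R(\theta)$ by $R(-\theta)$.

The function $L:=\ln R$ is analytic, bounded and nonconstant on $\RR$. It has the same limit $L_\infty$ at $+\infty$ and $-\infty$. Take all $\theta_k$ equal to $\theta$ in \eqref{factor}. Letting $\theta\to\pm\infty$, we see that $P(\tilde A_n=j)=R(\infty)^nP(A_n=j)$ for $j=0$ and $j=n$. By the definition of $\psi$ and by \eqref{rho},
\begin{equation}\label{shift}
\tilde\psi=\psi+L,\qquad\tilde\rho_i=\rho_i-L_\infty\quad(i=1,2).
\end{equation}

\smallskip\noindent\emph{Step 1: $I=\tilde I=\RR$.}
Otherwise, by symmetry, we may assume that $\theta_-$ is finite. By \eqref{shift}, $\psi$ and $\tilde\psi$ fail to be analytic at the same points. So Lemma \ref{flat} gives $\theta_-\in\{\tilde\theta_-,\tilde\theta_+\}$. If $\theta_-=\tilde\theta_+$, then both are $0$ by (E), and $\rho_2=\tilde\rho_1=0$. Then \eqref{shift} gives $\tilde\rho_2=-L_\infty=-\rho_1$, whence $\tilde\rho_2=0$ and $\tilde\theta_-=0$. Thus $\tilde\theta_-$ is finite in either case. By Lemma \ref{flat}, $L=\tilde\psi-\psi$ is constant on a half-line, a contradiction.

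Consequently $\rho_i,\tilde\rho_i>0$, the functions $u_i,\tilde u_i$ are defined on $\RR$, and $\tilde u_i=u_i+L$.

\smallskip\noindent\emph{Step 2: all four densities are exponential on $(1,\infty)$.}
Let $D_i$ be the event that $X=i$ on $[0,1]$. For $s,t\in\RR$ consider
\[
K_i(s,t):=\lim_{n\to\infty}e^{-n\psi(s)-n\psi(t)}E\Big[e^{s(a_{1-n}+\dots+a_0)}\,\one_{D_i}\,e^{t(a_2+\dots+a_{n+1})}\Big].
\]
On $D_i$, the sojourn covering $[0,1]$ is $[-x,1+y)$ with density $f_i(1+x+y)/m$. Given this sojourn, the two sides are independent, and each contributes a factor of the form \eqref{cond}. Their product is at most a constant times $e^{\delta(x+y)}$, where $\delta:=\max(0,-u_i(s),-u_i(t))<\rho_i$. By dominated convergence the limit exists, and
\begin{equation}\label{K}
K_i(s,t)=\frac{h_{3-i}(s)h_{3-i}(t)}{m}\int_0^\infty\!\!\int_0^\infty e^{-u_i(s)x-u_i(t)y}f_i(1+x+y)\,dx\,dy.
\end{equation}
For $s\ne t$, the double integral equals
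\[
\frac{g_i(u_i(s))-g_i(u_i(t))}{u_i(t)-u_i(s)},\qquad\text{where}\quad g_i(u):=\int_0^\infty e^{-uy}f_i(1+y)\,dy.
\]
The function $g_i$ is analytic and, by (A2), strictly decreasing on $(-\rho_i,\infty)$.

Almost surely, $\one_{D_2}=\lim_{\theta\to-\infty}e^{\theta a_1}$ and $\one_{D_1}=\lim_{\theta\to\infty}e^{\theta(a_1-1)}$. Therefore stationarity, \eqref{factor} and \eqref{shift} imply
\begin{equation}\label{KK}
\tilde K_i=R(\infty)K_i\qquad(i=1,2).
\end{equation}
This is the hypothesis of Lemma \ref{cross} for
\[
(v_1,v_2,v_3,v_4)=(u_i,\ \tilde g_i\circ\tilde u_i,\ \tilde u_i,\ g_i\circ u_i),\qquad \gamma=\big(R(\infty)\tilde m/m\big)^{1/2}\,h_{3-i}/\tilde h_{3-i}.
\]
By (E), $u_i$ tends to $+\infty$ at one end of $\RR$, while $\tilde u_i-u_i=L$ is bounded. If $u_i\sim\tilde u_i$, the M\"obius map would thus be a translation, and $L$ would be constant. So the other alternative holds, and $g_i,\tilde g_i$ are M\"obius maps. They vanish at infinity. By uniqueness of Laplace transforms, $\rho_i<\infty$ and
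\[
f_i(1+y)=\beta_ie^{-\rho_iy}\quad\text{for almost every }y>0,
\]
with some $\beta_i>0$. The same holds in the second model.

\smallskip\noindent\emph{Step 3: all four laws are exponential.}
By Step 2,
\[
\hat F_i(u)=\int_0^1e^{-uy}f_i(y)\,dy+\frac{\beta_ie^{-u}}{u+\rho_i}.
\]
Hence $P_i(x):=x\hat F_i(x-\rho_i)$ extends to an entire function with $P_i(0)>0$. Put $x_i:=u_i+\rho_i>0$ and $\ell:=L-L_\infty$. By \eqref{shift} and \eqref{curve},
\begin{equation}\label{PP}
\tilde x_i=x_i+\ell,\qquad P_1(x_1)P_2(x_2)=x_1x_2.
\end{equation}
Formula \eqref{K} now reads $K_i(\theta,\theta)=\beta_ih_{3-i}^2/(mx_i^2)$. Since $h_2=\hat F_2(u_2)h_1$, the ratio $K_1(\theta,\theta)/K_2(\theta,\theta)$ is a positive constant times $(P_2(x_2)/x_1)^2$. By \eqref{KK} this ratio is the same in both models. So for some constant $\kappa>0$ and all $\theta$,
\begin{equation}\label{key}
x_1\,\tilde P_2(x_2+\ell)=\kappa\,(x_1+\ell)\,P_2(x_2).
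\end{equation}

We study \eqref{key} as $\theta\to-\infty$, in the variable $z:=1/(\rho_1-\rho_2-\theta)\downarrow0$. Then $x_1=x_2+1/z$, and $x_2\to0$ by (E). Since $R$ is rational, $\ell$ extends to a holomorphic function of $z$ in a disc $\mathbb D$ about $0$, and $\ell\not\equiv0$. By \eqref{key}, the holomorphic function
\[
J(y,z):=(1+yz)\,\tilde P_2(y+\ell(z))-\kappa\,(1+yz+z\ell(z))\,P_2(y),\qquad(y,z)\in\CC\times\mathbb D,
\]
vanishes at $(x_2,z)$ for all small $z>0$. It is not identically zero, because $J(-1/z,z)=-\kappa z\ell(z)P_2(-1/z)$.

We use Puiseux's theorem \cite[Chapters 6 and 7]{Fis} in the following form. If $J\not\equiv0$ is holomorphic near $(0,0)$, there are an integer $N\ge1$ and finitely many functions $Y_l$, holomorphic near $0$ with $Y_l(0)=0$, such that each zero $(y,z)$ of $J$ near the origin with $z>0$ satisfies $y=Y_l(z^{1/N})$ for some $l$. As $x_2$ is analytic in $z>0$, one of these functions, say $Y$, satisfies $x_2=Y(z^{1/N})$ for all small $z>0$. By \eqref{PP},
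\[
\frac{P_1(\omega^{-N}+Y(\omega))}{\omega^{-N}+Y(\omega)}=\frac{Y(\omega)}{P_2(Y(\omega))}
\]
for small $\omega>0$, and hence for all small complex $\omega\ne0$. The right side is bounded, and the values of $\omega^{-N}+Y(\omega)$ cover a neighbourhood of infinity. By Liouville's theorem, $P_1$ is a polynomial of degree at most one. Since $P_1(x)/x=\hat F_1(x-\rho_1)\to0$ as $x\to+\infty$, it is constant. Thus $F_1$ is exponential. By symmetry, so are $F_2,\tilde F_1$ and $\tilde F_2$.

\smallskip\noindent\emph{Step 4.}
Now $P_2$ and $\tilde P_2$ are positive constants, so \eqref{key} says that $\ell/x_1$ is constant. As $\ell$ is bounded and $x_1$ is not, $\ell\equiv0$. This contradicts the assumption that $R$ is not constant. Hence $R\equiv R(0)=1$.
\end{proof}

\subsection{Identification of the model}
\begin{Theorem}\label{main}
Fix any time step, and consider two models of the form \eqref{sde} that satisfy (A1) and (A2).
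\begin{enumerate}
\item[(i)] If \eqref{free} holds, then $(\tilde q,\tilde F_1,\tilde F_2)$ equals $(q,F_1,F_2)$ or $(-q,F_2,F_1)$.
\item[(ii)] If $\{r_k\}$ and $\{\tilde r_k\}$ have the same law, then after a possible exchange of labels,
\[
\tilde\mu(i)=\mu(i),\qquad\tilde\sigma(i)=\sigma(i),\qquad\tilde F_i=F_i\quad(i=1,2),\qquad\tilde\nu=\nu.
\]
In particular, if the regimes are given by rate functions, then $\tilde\la_i=\la_i$ almost everywhere.
\end{enumerate}
\end{Theorem}
\begin{proof}
(i) By Lemmas \ref{rational} and \ref{one}, the labels can be chosen so that $\tilde q=q$ and $\tilde\Phi_n=\Phi_n$ for every $n$. The two occupation sequences then have the same law, and Theorem \ref{occthm} applies.

(ii) Here \eqref{free} holds, and we choose the labels as in (i). By \eqref{cf} with $n=1$, $e^{\tilde\eta}=e^\eta$ outside the isolated zeros of $\phi\circ q$. Both exponents are continuous and vanish at $0$, so $\tilde\eta=\eta$. Uniqueness of the L\'evy--Khintchine representation gives the equality of $b_2$, $\sigma(2)$ and $\nu$. The equality of $b_1$ and $\sigma(1)$ follows from $\tilde q=q$.
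\end{proof}

\begin{Remark}\label{start}
Stationarity is only a convenience. Since $F_1*F_2$ has a density and a finite mean, a regime started in any state, with any finite first switching time, can be coupled with the stationary one so that the two eventually coincide \cite[Chapter VII]{Asm}. Hence the law of $\{r_{n+k}\}_{k\ge1}$ converges in total variation to the stationary law as $n\to\infty$. So Theorem \ref{main}(ii) also holds when the initial states and ages are arbitrary and unknown. The same coupling shows that the stationary return sequence is mixing.
\end{Remark}

\begin{Remark}
The joint law of a fixed number $n$ of consecutive returns does not suffice. Indeed, by (S2) it depends on the holding time laws only through $m_1$, $m_2$ and their restrictions to $[0,n]$.
\end{Remark}

\section{A consistent estimator}\label{est}
\noindent Part (i) of Theorem \ref{main} does not involve the jump measure. So the regime can be estimated without detecting or modelling the jumps. We use a contrast of the type introduced in \cite{GLL}.

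We say that triples $\Pi=(q,F_1,F_2)$ converge if the coefficients of $q$ converge and each $F_i$ converges weakly together with its mean. Let $\mathscr A$ be a compact class of triples satisfying (A2), with the labels fixed by $\sigma(1)<\sigma(2)$. An example is the class of all measurable rate functions with values in a given compact subinterval of $(0,\infty)$, with $(b_1-b_2,\sigma(2)^2-\sigma(1)^2)$ in a compact subset of $\RR\times(0,\infty)$. Its compactness follows from the Arzel\`a--Ascoli theorem, applied to $\int_0^y\la_i$.

\begin{Definition}
Given $r_1,\dots,r_N$ and $\boldsymbol\xi\in\RR^n$, put
\[
\hat\varphi_N(\boldsymbol\xi):=\frac1N\sum_{l=0}^{N-n}e^{\ii(\xi_1r_{l+1}+\dots+\xi_nr_{l+n})},
\]
an empty sum being zero. For a candidate $\tilde\Pi\in\mathscr A$, put
\[
e_N(\boldsymbol\xi,\tilde\Pi):=\hat\varphi_N(\boldsymbol\xi)\prod_{k=1}^n\tilde\phi(\tilde q(\xi_k))-\tilde\Phi_n(\tilde q(\boldsymbol\xi))\prod_{k=1}^n\hat\varphi_N(\xi_k).
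\]
Let $\boldsymbol\xi^1,\boldsymbol\xi^2,\dots$ enumerate $\bigcup_n\mathbb Q^n$. The estimator $\hat\Pi_N$ is any minimizer over $\mathscr A$ of
\[
\mathcal D_N(\tilde\Pi):=\sum_{j\ge1}2^{-j}\min\big(1,|e_N(\boldsymbol\xi^j,\tilde\Pi)|\big).
\]
\end{Definition}

\begin{Theorem}
If the true triple $\Pi$ belongs to $\mathscr A$, then $\hat\Pi_N\to\Pi$ almost surely as $N\to\infty$, whatever the jump measure $\nu$ is.
\end{Theorem}
\begin{proof}
Along a convergent sequence of triples, the regimes can be coupled so that the initial states, the first switching times and all later holding times converge almost surely. The occupation times then converge. So $\tilde\Phi_n(\tilde q(\boldsymbol\xi))$ is continuous, and hence bounded, on $\mathscr A$. In particular a minimizer exists.

By Remark \ref{start} and the ergodic theorem, almost surely $\hat\varphi_N(\boldsymbol\xi^j)\to\varphi(\boldsymbol\xi^j)$ for all $j$. Thus $\mathcal D_N$ converges uniformly on $\mathscr A$ to a continuous function $\mathcal D\ge0$. By \eqref{cf}, $\mathcal D(\tilde\Pi)=0$ if and only if \eqref{free} holds at all rational points, and so everywhere. By Theorem \ref{main}(i), this happens exactly when $\tilde\Pi=\Pi$. Every limit point of $\hat\Pi_N$ is a zero of $\mathcal D$, and compactness completes the proof.
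\end{proof}

\section{Examples of aliasing}\label{alias}
\noindent The following examples show that aliasing does occur when either the observation scheme or the model class is changed.

\subsection{Observing the regime on the grid}
One might expect the states $\{X_k\}$ to be more informative than the noisy returns. For identification they are not. The construction below perturbs a $p$-function in the sense of Kingman \cite{Kin}.

\begin{Theorem}\label{skeleton}
Let $X$ be the stationary Markov regime with constant rates $\la_1,\la_2>0$. There is a stationary semi-Markov regime $\tilde X$, which is not Markov, such that $\{\tilde X_k\}_{k\in\mathbb Z}$ and $\{X_k\}_{k\in\mathbb Z}$ have the same law. One can take $\tilde\la_1\equiv\la_1$ and $\la_2/3\le\tilde\la_2(\cdot)\le3\la_2$.
\end{Theorem}
\begin{proof}
Let $\partial$ denote differentiation and $\la:=\la_1+\la_2$. Take a smooth real function $k\not\equiv0$ with compact support in $(0,1)$, and put
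\[
g:=\partial(\partial+\la)(\partial+\la_2)k,\qquad g_0:=\partial^2(\partial+\la)^2k,\qquad
\tilde f_2:=f_2+\frac{\eps}{\la_1}\sum_{j\ge0}(-\eps)^j\,g_0*g^{*j},
\]
where $f_2(y)=\la_2e^{-\la_2y}$. We have
\[
\|e^{\la_2y}(g_0*g^{*j})\|_\infty\le\|e^{\la_2y}g_0\|_\infty\,\|e^{\la_2y}g\|_1^j.
\]
So $f_2/2\le\tilde f_2\le3f_2/2$ for small $\eps>0$. The Laplace transform of $\tilde f_2-f_2$ is $\eps\hat g_0/(\la_1(1+\eps\hat g))$. It is not identically zero, and it vanishes to at least second order at $0$. Thus $\tilde f_2$ is a probability density with mean $1/\la_2$ which is not exponential. Its hazard rate lies in $[\la_2/3,3\la_2]$. Let $\tilde X$ have the holding time densities $f_1$ and $\tilde f_2$.

Let $p(t)$ be the probability of being in state $1$ at time $t$, starting from state $1$. It is continuous, and its Laplace transform is
\[
\hat p(s)=\frac{1}{s+\la_1-\la_1\hat F_2(s)}=\frac{s+\la_2}{s(s+\la)}.
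\]
The first equality holds for $\tilde X$ as well. Since $\hat g_0=\hat g/\hat p$, the transform of $\tilde p$ is
\[
\hat p\,(1+\eps\hat g)=\hat p+\eps(s+\la_2)^2\hat k.
\]
Hence $\tilde p=p+\eps(\partial+\la_2)^2k$, which agrees with $p$ at all nonnegative integers. In both models the holding time in state $1$ is memoryless. So the probability of being in state $1$ at the integer times $n_1<\dots<n_j$ is $(\la_2/\la)\prod_{l<j}p(n_{l+1}-n_l)$ in both. These probabilities determine the law of a two-valued sequence.
\end{proof}

By Theorem \ref{main}, the returns do distinguish $\tilde X$ from $X$. That information is lost in any approximation which freezes the regime at its value at the start of each step.

\subsection{Holding times on a lattice}
If $F_1=F_2$ is the point mass at $1/(2j)$, then $a_k\equiv1/2$ for every integer $j\geq1$. So the nonarithmetic assumption cannot be dropped from Theorem \ref{occthm}. The next result shows that the density in (A2) cannot be dropped from Theorem \ref{main}, even when the holding times are unbounded.

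\begin{Theorem}
There are two models \eqref{sde} which satisfy (A1), have geometric holding times on $\mathbb N$ and $\frac12\mathbb N$ respectively, and have the same law of returns, although
\[
(\sigma(1)^2,\sigma(2)^2)=(2,1),\qquad(\tilde\sigma(1)^2,\tilde\sigma(2)^2)=(3,1).
\]
\end{Theorem}
\begin{proof}
Let $\{\eps_j\}_{j\in\mathbb Z}$ be independent Bernoulli variables with mean $1/10$, and let $U$ be uniform on $(0,1)$ and independent of them. Set $X_t:=2-\eps_{\lfloor t+U\rfloor}$ and $\tilde X_t:=X_{2t}$. These are stationary semi-Markov regimes with geometric holding times, and
\[
a_k=(1-U)\eps_{k-1}+U\eps_k,\qquad 2\tilde a_k=(1-U)\eps_{2k-2}+U\eps_{2k}+\eps_{2k-1}.
\]
So $\{2\tilde a_k\}$ has the law of $\{a_k\}$ plus an independent sequence of independent Bernoulli variables.

Take $\mu\equiv\tilde\mu\equiv0$. Then $q(\xi)=-(\xi^2+\ii\xi)/2$ and $\tilde q=2q$. Hence
\[
\tilde\Phi_n(\tilde q(\boldsymbol\xi))=\Phi_n(q(\boldsymbol\xi))\prod_{k=1}^n\frac{9+e^{q(\xi_k)}}{10},\qquad
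\frac{9+e^{q(\xi)}}{10}=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}{j\,9^j}\big(e^{jq(\xi)}-1\big)\Big).
\]
Here $e^{jq}$ is the characteristic function of a normal variable $G_j$ with mean $-j/2$ and variance $j$. Let $\nu_j$ be the law of $e^{G_j}-1$, and put
\[
\nu:=\sum_{j\text{ odd}}\frac{\nu_j}{j\,9^j},\qquad\tilde\nu:=\sum_{j\text{ even}}\frac{\nu_j}{j\,9^j}.
\]
Then $e^{\eta-\tilde\eta}=(9+e^q)/10$, and \eqref{cf} gives $\tilde\varphi=\varphi$.
\end{proof}

\section{Conclusion}\label{concl}
\noindent We have shown that returns at one fixed frequency determine a binary semi-Markov jump diffusion. Thus the gamma family, the small time step and the removal of jumps used in \cite{DGR} are not needed for identification. Two features of the model make this possible. The returns integrate the regime over each step, and the holding times have densities. Section \ref{alias} shows that identification can fail without either one.

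Our results are qualitative. The proofs use analytic continuation and give no rate of convergence for the estimator of Section \ref{est}. They also rely on the strict alternation of two states, through the equation $\hat F_1(u_1)\hat F_2(u_2)=1$. We do not know whether aliasing occurs for the ternary models proposed as future work in \cite{DGR}.

\end{document}
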